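\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\reg}{\mathit{reg}}

\begin{document}
\title{Every two-layer network is close to a stable point\\ of SGD with label noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient descent with label noise comes to rest at local minimizers of an implicit regularizer. Blanc, Gupta, Valiant and Valiant conjectured that a two-layer sigmoid network at rest on $k$ training points has only $O(k)$ classes of hidden units, whatever its width. We disprove this, and show that being at rest places almost no restriction on a network. For every analytic non-polynomial activation, there is a fixed set of $O(d)$ inputs in $\R^d$ with the following property: every two-layer network with bounded weights, of any width, padded with a constant number of zero units, is entrywise close to a network that is a nondegenerate attractor when trained on its own outputs at these inputs. Training also finds complicated attractors by itself. On a dataset labeled by a single tanh unit, SGD from a small random initialization makes all units nearly identical, whereas SGD with label noise produces $2^{\Omega(k)}$ classes of units, which record the signs of the initial weights. For linearly independent inputs, we show that the largest possible number of classes is $2^{\Theta(k)}$, and that the conjecture does hold, up to an arbitrarily small error, for local minimizers of tanh networks on inputs of equal length.
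\end{abstract}

\section{Introduction}
Why does a network with far more parameters than training points so often end up representing something simple? One of the few rigorous answers is due to Blanc, Gupta, Valiant and Valiant~\cite{bgvv}. They studied stochastic gradient descent (SGD) on the $\ell_2$ loss, with fresh noise added to the label at every step. Such training does not halt at the first parameter vector that fits the data $(x_1,y_1),\ldots,(x_k,y_k)$. It drifts among these parameter vectors so as to decrease
\begin{equation}\label{eq:reg}
\reg(\theta)=\frac1k\sum_{i=1}^k\|\nabla_\theta f_\theta(x_i)\|_2^2 .
\end{equation}
This half of their account has since been confirmed in great generality~\cite{dml,lwa}.

The other half is the claim that the places where the drift stops are simple, so that the outcome of training is simple from any initialization. Consider two-layer networks
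\begin{equation}\label{eq:net}
f_\theta(x)=\alpha\sum_{j=1}^m c_j\,\sigma(w_j\cdot x),\qquad x\in\R^d,
\end{equation}
where both the output weights $c_j$ and the hidden weights $w_j$ are trained, and $\alpha>0$ is a fixed normalization. For tanh and logistic activations and a single training point, it is proved in \cite[Theorem 3]{bgvv} that the hidden units at rest fall into a constant number of classes of identical units. The authors conjectured \cite[Section 1.2]{bgvv} that $k$ training points allow only $O(k)$ classes. The effective size of a trained network would then be set by the data, and not by the architecture.

We show that the truth lies at the opposite extreme. Call a network \emph{stable} if it is a nondegenerate local minimizer of the regularizer on the manifold of zero training error. A stable network attracts SGD with label noise, at small learning rates, from an open set of initializations.

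\begin{theorem}[informal]\label{thm:main}
Fix an analytic activation that is not a polynomial, a bound on the weights, and an accuracy $\eps>0$. For all large $d$, there is a set $X\subset\R^d$ of $O(d)$ inputs with the following property. Every two-layer network, of any width, that has a constant number of spare zero units is within $\eps$, weight by weight, of a network that is stable for the dataset consisting of $X$ and its own outputs on $X$.
\end{theorem}

The inputs depend neither on the network nor on its width. The theorem covers tanh, the logistic function, softplus, GELU and SiLU. Applied to a network with $2^d$ well separated units, it yields $2^{\Omega(k)}$ classes on $k$ points. This disproves the conjecture in its original parameterization $\alpha=1$, with inputs in the unit ball and labels in $[-1,1]$. The data does not call for this complexity: each of these datasets also has a stable network with at most $k$ classes.

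\subsection{Implications and Interpretations}
Theorem~\ref{thm:main} raises three questions. Does training ever reach a complicated stable point? Do many classes of units make a complicated function? And does the phenomenon require specially placed inputs? We take them in turn.

\paragraph{Tanh networks, small random initialization: Convergence to exponentially many classes.}
Let $e_0,\ldots,e_{r+1}$ be the standard basis of $\R^{r+2}$. For a large absolute constant $K$, let $D_r$ be the dataset of size $k=(4K+1)r$ consisting of
\[
Kr\text{ copies of }(e_0,\tfrac12),\qquad 3Kr\text{ copies of }(e_{r+1},0),\qquad\text{and }(2e_1,0),\ldots,(2e_r,0).
\]
A single tanh unit with a single nonzero hidden weight fits this data. Convergence of SGD below is meant in the small learning rate limit described in Section~\ref{sec:formal}.

\begin{theorem}\label{thm:dynamics}
Train a tanh network with $\alpha=1/m$ on $D_r$. Initialize each output weight to $\pm1$ and each hidden weight to $\pm\eps$, with independent uniform signs. For every $r\ge1$ and $\gamma>0$, and all sufficiently small $\eps>0$, the following hold with probability tending to $1$ as $m\to\infty$.
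\begin{itemize}
\item Without label noise, SGD converges to a network in which every unit is, up to sign, within $\gamma$ of one fixed unit.
\item With label noise, SGD converges to a stable network with exactly $2^r$ classes of units. For every unit $j$ and every $1\le i\le r$, the final weight $w_{j,i}$ has magnitude at least $0.4$ and has the same sign as at initialization.
\end{itemize}
\end{theorem}

This reverses the contrast observed in \cite{bgvv}, where noiseless training remembers its initialization and label noise erases it. Here the noiseless run finds the simple model. Label noise leaves that model, amplifies an arbitrarily faint random pattern, and stores it. The proof is in Appendix~\ref{ap:dynamics}.

\paragraph{One dataset, one architecture: A stable network for every Boolean function.}
One might hope that the stable networks are simple in some sense that counting classes fails to capture. They can, however, be arbitrary lookup tables.

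\begin{theorem}\label{thm:boolean}
Let $r\ge3$, and consider tanh networks of width $m=2^{r-1}$ with $\alpha=1/m$. There are an affine map $v\mapsto x(v)$ and a threshold $t$ such that, for every $g:\{\pm1\}^{r-2}\to\{\pm1\}$, some network that is stable for $D_r$ satisfies $\operatorname{sign}(f_\theta(x(v))-t)=g(v)$ for all $v\in\{\pm1\}^{r-2}$.
\end{theorem}

Thus $k$ training points can support $2^{2^{\Omega(k)}}$ different stable functions. By counting, some of them need Boolean circuits of size $2^{\Omega(k)}$. This proof is also in Appendix~\ref{ap:dynamics}.

\paragraph{Linearly independent inputs: The true growth rate, and where the conjecture survives.}
In high dimension, generic inputs are linearly independent. The possible numbers of classes then depend only on their lengths.

\begin{theorem}\label{thm:count}
\begin{enumerate}
\item Let $\sigma=\tanh$. There is a constant $\delta_0>0$ with the following property. Suppose the inputs are linearly independent, $4N$ of them have length $1$, and the remaining $r$ have length at least $2$ and satisfy $\sum\|x_i\|^{-2}\le\delta_0N$. Then for suitable labels there is a stable network with $2^r$ classes. In particular, $2^{k-4}$ classes can occur, and $2^{\Omega(k)}$ can occur when all lengths are $1$ or $2$.
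\item Let $\sigma$ be the logistic function. For any $k$ linearly independent unit vectors, all given the same suitable label, there is a stable network with $2^{\Omega(k)}$ classes.
\item For both activations, a stable network on $k$ linearly independent inputs has at most $5^{k+1}+k$ classes. On $k$ arbitrary inputs it has at most $2^{k^2/2+O(k\log k)}$ classes.
\end{enumerate}
\end{theorem}

So the number of classes is bounded independently of the width, as the conjecture anticipated, but the bound is necessarily exponential. The one case missing from the first two parts behaves differently.

\begin{theorem}\label{thm:positive}
For every $\eps>0$ there is a constant $M(\eps)$ such that the following holds. Let $\sigma=\tanh$, let the $k$ inputs be linearly independent and of equal length, and let the labels be not all zero. At every local minimizer of $\reg$ among networks with zero training error, one can discard at most $k$ units so that the activation vectors $(\sigma(w_j\cdot x_i))_{i\le k}$ of the rest satisfy the following, up to the sign of each unit. All nonzero ones have the same sign pattern, and each is entrywise within $\eps$ of one of $M(\eps)$ vectors.
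\end{theorem}

Hence simplicity does hold for tanh on normalized independent inputs. It is lost on changing tanh to the logistic function, or on doubling the lengths of a small fraction of the inputs. Both theorems are proved in Appendix~\ref{ap:independent}.

\subsection{Future Directions}
Theorem~\ref{thm:main} shows that any general explanation of simplicity under label noise must use more than stability. The sizes of the basins of attraction are a natural candidate. Theorem~\ref{thm:main} gives no lower bound on them, and Theorem~\ref{thm:dynamics} concerns one family of datasets. For which data distributions does a typical run end in a simple network? The case of Gaussian inputs with $k\gg d$ seems the place to start.

Two counting problems remain. For arbitrary inputs, the maximum number of classes lies between $2^{k-4}$ and $2^{O(k^2)}$. In the setting of Theorem~\ref{thm:positive}, we bound the number of classes only up to an error $\eps$, and we do not know whether the exact number is $O(k)$. It would also be interesting to have an analogue of Theorem~\ref{thm:main} for deeper networks, where the regularizer is no longer a sum over units.

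\subsection{Related Work}
Damian, Ma and Lee~\cite{dml} and Li, Wang and Arora~\cite{lwa} extended the local analysis of \cite{bgvv} to long trajectories. We use the limit theorem of \cite{lwa} to pass from a differential equation to SGD. For quadratically parameterized linear models, label noise is known to recover sparse solutions~\cite{haochen,lwa}.

The closest work is that of Gatmiry, Li, Reddi and Jegelka~\cite{gatmiry}. They prove that label noise collapses all units to a single class when the inputs are linearly independent, the output weights are frozen at $1$, and $\sigma',\sigma'''>0$. This condition excludes tanh and the logistic function. They also observe clustering in experiments with $k>d$. Collapse of units has been studied for SGD near invariant sets~\cite{chen}, and for ReLU networks in a regularized mean-field model~\cite{liang}. Our results limit how far such conclusions can extend for label noise.

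On the set of zero training error, $\reg$ is proportional to the trace of the Hessian of the loss, and a separate line of work asks whether its global minimizers generalize~\cite{wen,vardhan}. In particular, Wen, Li and Ma~\cite{wen} construct flattest ReLU networks that memorize. Those networks use one unit per training point, and so are consistent with an $O(k)$ bound.

Several of our tools come from elsewhere. Viewing all units as particles in one potential is standard in mean-field analyses~\cite{chizat}. Placing inputs on separate axes, so that numbers of local minima multiply, is the device Auer, Herbster and Warmuth~\cite{auer} used for the training loss of a single neuron. Building Lagrange multipliers by interpolating values and derivatives is familiar from super-resolution~\cite{candes}.

\section{Formal statement of the general result}\label{sec:formal}
A \emph{unit} is a pair $\theta_j=(c_j,w_j)$. Components of $w_j$ orthogonal to all inputs never move, and affect neither the loss nor the regularizer. We therefore discard them and assume that the inputs span $\R^d$. Changing $\alpha$ is equivalent to rescaling the labels, the noise and the learning rate. For instance, Theorems~\ref{thm:dynamics} and~\ref{thm:boolean} hold with $\alpha=1$ if the label $1/2$ is replaced by $m/2$. In the other theorems $\alpha$ is arbitrary.

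\begin{definition}
Two units are in the same \emph{class} if they are equal or, for $\sigma=\tanh$, equal up to an overall sign.
\end{definition}

\begin{definition}
A parameter vector with zero training error is \emph{regular} if the gradients $\nabla_\theta f_\theta(x)$ at the distinct training inputs $x$ are linearly independent. The regular points form a manifold $\Gamma$. A point of $\Gamma$ is \emph{stable} if the restriction of $\reg$ to $\Gamma$ has zero gradient and positive definite Hessian there.
\end{definition}

The conjecture in \cite{bgvv} concerns all ``non-repellent'' points. By \cite[Theorem 1]{bgvv}, these are the points of zero training error at which $\nabla\reg$ lies in the span of the vectors $\nabla_\theta f_\theta(x_i)$. Stable points are non-repellent, so our counterexamples satisfy a stronger condition than is needed.

One step of SGD is $\theta\leftarrow\theta-\eta\nabla_\theta(f_\theta(x_i)-y_i-Z)^2$, where $i$ is a uniform index and $Z$ is uniform on $\{-\nu,\nu\}$. The case $\nu=0$ is SGD without label noise. We write $\theta(t)$ for the $t$th iterate. The following is \cite[Theorem 4.6 and Corollary 5.2]{lwa}, specialized to our setting.

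\begin{fact}\label{fact:lwa}
Let $\sigma$ be smooth. Suppose gradient flow on the training loss, started at $\theta(0)$, converges to a point $Y(0)\in\Gamma$. Suppose the gradient flow $Y$ of $\reg$ on $\Gamma$, started at $Y(0)$, stays in a compact subset of $\Gamma$. Then for every $T>0$, the iterate $\theta(\lfloor T/\eta^2\rfloor)$ tends to $Y(\nu^2T)$ in probability as $\eta\to0$.
\end{fact}

In this situation, we say that SGD \emph{converges to} $\theta^*$ if $Y(\nu^2T)\to\theta^*$ as $T\to\infty$. For $\nu>0$, this happens from every initialization sufficiently close to a stable point $\theta^*$.

\paragraph{Theorem~\ref{thm:main}.} \emph{
Let $\sigma$ be real analytic on $\R$ and not a polynomial, and let $L\ge1$ and $0<\eps\le1$. There are a set $\Xi\subset(0,1)$ of size $O(L^2/\eps^2)$ and an integer $d_0\ge1$ such that the following holds for all $d\ge d_0$, all widths $m$, and all $\kappa>0$. Let
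\[X=\{\xi e_a:\ \xi\in\Xi,\ 1\le a\le d\}\subset\R^d.\]
Let $\theta$ be any network with hidden weights in $[-L,L]$, output weights in $[-\kappa,\kappa]$, and at least $d_0+1$ units equal to zero. Then one can change each hidden weight by at most $\eps$, and each output weight by at most $\eps\kappa$, to obtain a network $\theta'$ that is stable for the dataset $\{(x,f_{\theta'}(x)):x\in X\}$. The same dataset also has a stable network of width $m$ with at most $|X|$ classes.}

\medskip
For the counterexample mentioned in the introduction, take $\alpha=L=1$, $\eps=1/4$ and $\kappa=1/(2m)$. Let the nonzero units of $\theta$ be $(\kappa,w)$ for $w\in\{0,1\}^d$.

\section{Intuition behind the stable points, via a potential for one unit}\label{sec:intuition}

\subsection{Preliminaries and Notation}
For a two-layer network, the regularizer is a sum over units. Writing $\omega_i=\|x_i\|^2$, we have $\reg(\theta)=\frac{\alpha^2}{k}\sum_j\rho(\theta_j)$, where
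\[
\rho(c,w)=\sum_{i=1}^k\Big(\sigma(w\cdot x_i)^2+\omega_ic^2\sigma'(w\cdot x_i)^2\Big).
\]
For a vector of multipliers $\lambda\in\R^k$, define the \emph{potential}
\begin{equation}\label{eq:potential}
\ell_\lambda(c,w)=\rho(c,w)-2c\sum_{i=1}^k\lambda_i\,\sigma(w\cdot x_i).
\end{equation}
A \emph{well} of a function is a critical point with positive definite Hessian. The next lemma, an application of the usual second order optimality conditions, reduces questions about networks of any width to questions about one potential.

\begin{lemma}\label{lem:wells}
Let $\theta$ have zero training error.
\begin{enumerate}
\item If all units of $\theta$ are wells of the same $\ell_\lambda$, then $\theta$ is non-repellent and is a strict local minimizer of $\reg$ among networks with zero training error. If $\theta$ is also regular, it is stable.
\item If $\theta$ is a regular local minimizer, then all its units are critical points of some common $\ell_\lambda$, and at all but $k$ of them the Hessian of $\ell_\lambda$ is positive semidefinite. If $\theta$ is stable, then all but $k$ of them are wells.
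\end{enumerate}
\end{lemma}
\begin{proof}
Consider the Lagrangian
\[
\mathcal L(\theta)=\sum_j\ell_\lambda(\theta_j)=\frac k{\alpha^2}\reg(\theta)-\frac2\alpha\sum_i\lambda_if_\theta(x_i).
\]
On the set of zero training error it is a positive multiple of $\reg$ plus a constant. Its Hessian is block diagonal, with one block per unit. In the first case $\theta$ is a well of $\mathcal L$, which gives all three claims.

In the second case, there are multipliers with $\nabla\mathcal L(\theta)=0$. The Hessian of $\reg$ on $\Gamma$ is then a positive multiple of the restriction of $\nabla^2\mathcal L$ to the tangent space of $\Gamma$, which has codimension at most $k$. Suppose $k+1$ blocks each had a direction of negative curvature. These directions would span a space of dimension $k+1$ on which $\nabla^2\mathcal L$ is negative definite. This space contains a nonzero tangent vector, contradicting minimality. For stable $\theta$, apply the same argument to directions of nonpositive curvature.
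\end{proof}

\subsection{Separating the coordinates}
In our examples the potential has, in suitable coordinates, the form $\sum_ag_a(c,h_a)$. The scalars $h_a$ interact only through the output weight $c$. A \emph{branch} of a summand $g$ is a smooth curve $h(c)$ along which $g_h=0$ and $g_{hh}>0$, where subscripts $c,h$ denote partial derivatives. Its \emph{value} $\varphi(c)=g(c,h(c))$ satisfies
\begin{equation}\label{eq:branch}
\varphi'=g_c,\qquad\varphi''=g_{cc}-g_{ch}^2/g_{hh}.
\end{equation}

\begin{lemma}\label{lem:branches}
Choose a branch $h_a(c)$, with value $\varphi_a$, for each summand. The point $(c,h_1(c),h_2(c),\ldots)$ is critical if and only if $\sum_a\varphi_a'(c)=0$. The Hessian there is positive definite if and only if $\sum_a\varphi_a''(c)>0$, and positive semidefinite if and only if $\sum_a\varphi_a''(c)\ge0$.
\end{lemma}
\begin{proof}
The derivatives in the $h_a$ vanish, and the derivative in $c$ is $\sum_a\varphi_a'$. The block of the Hessian indexed by the $h_a$ is diagonal and positive. By Equation~\ref{eq:branch}, its Schur complement is $\sum_a\varphi_a''$.
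\end{proof}

\subsection{Why the number of classes multiplies}
The potential has only $k$ free coefficients, which makes a bound of $O(k)$ wells look plausible. But once $c$ is held in place, each summand chooses its branch independently. A constant number of training points buys one binary choice, and $r$ binary choices give $2^r$ wells. By Lemma~\ref{lem:wells}, the wells can be occupied in any numbers.

For tanh, the binary choice comes from the regularizer itself. At an input with multiplier $0$, a unit with activation $h$ pays $h^2+\omega c^2(1-h^2)^2$. The first term penalizes being active, and the second penalizes being sensitive. When $\omega c^2>1/2$, the point $h=0$ is a local maximum, and the unit does better to move toward saturation. Either direction will do, provided the choices of different units cancel in the output. The initial weights break the tie.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{ap:main}
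We round the hidden weights to a finite alphabet, and design a potential that has a well at every rounded unit. The spare units are then used to make the network regular. The first lemma lets us prescribe the potential to second order at each letter.

\begin{lemma}\label{lem:interp}
Let $\mathcal A$ be a set of $n$ real numbers with distinct nonzero absolute values. There are distinct $\xi_1,\ldots,\xi_{3n}\in(0,1)$ and an integer $d_0\ge1$ such that the functions $C_\mu(u)=\sum_l\mu_l\sigma(\xi_lu)$, for $\mu\in\R^{3n}$, satisfy the following.
\begin{enumerate}
\item The linear map $\mu\mapsto\big(C_\mu(u),C_\mu'(u),C_\mu''(u)\big)_{u\in\mathcal A}$ is a bijection of $\R^{3n}$.
\item With $A(u)=\sum_l\sigma(\xi_lu)^2$ and $B(u)=\sum_l\xi_l^2\sigma'(\xi_lu)^2$, we have $A'(u)\neq0$ and $B(u)>0$ for all $u\in\mathcal A$.
\item For $\mu\ne0$, the function $C_\mu'$ has at most $d_0$ zeros in $[0,1]$.
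\end{enumerate}
\end{lemma}
\begin{proof}
Write $\sigma(z)=\sum_p\sigma_pz^p$ near $0$. Infinitely many $\sigma_p$ are nonzero. We claim that the $3n$ functions $\xi\mapsto\xi^t\sigma^{(t)}(u\xi)$, for $u\in\mathcal A$ and $t\in\{0,1,2\}$, are linearly independent on $(0,1)$. Suppose a combination with coefficients $\beta_{u,t}$ vanishes there. By analyticity it vanishes on $\R$. Its coefficient of $\xi^p$ is
\[
\sigma_p\sum_{u\in\mathcal A}P_u(p)\,u^p,\qquad\text{where } P_u(p)=\beta_{u,0}+\beta_{u,1}\frac pu+\beta_{u,2}\frac{p(p-1)}{u^2}.
\]
So the sum vanishes for infinitely many $p$. If some polynomial $P_u$ were nonzero, the one with the largest $|u|$ would dominate the sum as $p\to\infty$. Hence all $\beta_{u,t}$ are zero, which proves the claim.

By the claim, the determinant of the map in part 1 is a nonzero analytic function of $(\xi_1,\ldots,\xi_{3n})\in(0,1)^{3n}$. So is $A'(u)=\sum_l\xi_l(\sigma^2)'(\xi_lu)$ for each $u\in\mathcal A$, since $\sigma^2$ is not constant. Choose a point where none of these functions vanishes. The $\xi_l$ are then distinct. Also $B(u)>0$, since otherwise $C_\mu'(u)=0$ for all $\mu$.

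For part 3, suppose $C_\mu'$ vanishes identically. Then $\sum_l\mu_l\xi_l^p=0$ for infinitely many $p$, and the same dominance argument gives $\mu=0$. All the $C'_\mu$ extend holomorphically to a common neighborhood of $[0,1]$. By Hurwitz's theorem, the number of zeros of $C'_\mu$ in $[0,1]$ is locally bounded as a function of $\mu\ne0$. It is therefore bounded on the unit sphere, and hence for all $\mu\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose an $\eps$-dense set $\mathcal C\subset[-1,1]$ of $O(1/\eps)$ nonzero numbers. For each $z\in\mathcal C$, choose an $\eps$-dense set $\mathcal A_z\subset[-L,L]$ of $O(L/\eps)$ \emph{ordinary letters}. Choose also two \emph{special letters} $u_1,u_2\in(0,\eps)$. We can arrange that all $n=O(L^2/\eps^2)$ letters have distinct nonzero absolute values. Let $\Xi=\{\xi_l\}$ and $d_0$ be given by Lemma~\ref{lem:interp}. They depend only on $\sigma$, $L$ and $\eps$.

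\paragraph{The potential.} Give the input $\xi_le_a$ the multiplier $\mu_l$, for every $a$. Writing $C=C_\mu$, Equation~\ref{eq:potential} becomes
\begin{equation}\label{eq:psi}
\ell(c,w)=\sum_{a=1}^d\psi(c,w_a),\qquad\psi(c,u)=A(u)+c^2B(u)-2cC(u).
\end{equation}
We assign an output weight to each letter. The letters of $\mathcal A_z$ get $\kappa z$. The special letters both get a number $c_*\in(0,\eps\kappa)$ with
\begin{equation}\label{eq:mixed}
c_*^2B'(u_i)\ne A'(u_i)\qquad(i=1,2).
\end{equation}
Such a number exists because $A'(u_i)\ne0$.

A letter $u$ with assigned weight $c$ gives a critical point $(c,u)$ of $\psi$ exactly when
\[
C(u)=cB(u),\qquad C'(u)=\frac{A'(u)+c^2B'(u)}{2c}.
\]
The second derivatives there are
\[
\psi_{cc}=2B(u)>0,\qquad\psi_{cu}=cB'(u)-A'(u)/c,\qquad\psi_{uu}=A''(u)+c^2B''(u)-2cC''(u).
\]
So the point is a well once $-cC''(u)$ is large enough. By part 1 of Lemma~\ref{lem:interp}, we can choose $\mu$ to achieve this at all letters at once.

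We now alter one of the prescribed numbers, setting $C(u_2)=c_*B(u_2)-\gamma/2$ for a small $\gamma\ne0$ to be chosen below. This makes $\psi_c(c_*,u_2)=\gamma$. It changes no other first or second derivative of $\psi$ at any of the chosen points. The function $\psi$ depends affinely on $\gamma$.

\paragraph{The ordinary units.} Set aside $d_0+1$ zero units of $\theta$. For each remaining unit, round its output weight to the nearest $\kappa z$ with $z\in\mathcal C$, and then round each of its hidden weights to $\mathcal A_z$. Every summand in Equation~\ref{eq:psi} has zero gradient at the rounded unit. The $a$th summand contributes a positive definite form in the variables $(c,w_a)$ to the Hessian, and the sum of these forms is positive definite. So the rounded unit is a well of $\ell$.

\paragraph{The special units.} Apply the implicit function theorem at $(c_*,u_1)$ and $(c_*,u_2)$, with $\gamma$ as a parameter. It gives an open interval $I\subset(0,\eps\kappa)$ around $c_*$ on which, for all small $\gamma$, the function $\psi$ has branches $u_1(c)$ and $u_2(c)$ through these points. By Equation~\ref{eq:mixed}, $u_i'(c_*)=-\psi_{cu}/\psi_{uu}\ne0$. Shrinking $I$, we may assume that for all small $\gamma$ the two branches are strictly monotone, have disjoint ranges inside $(0,\eps)$, and have values $\varphi_1,\varphi_2$ whose second derivatives are bounded below by a positive constant.

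We have $\varphi_1'(c_*)=0$ and $\varphi_2'(c_*)=\gamma$. Fix $\gamma\ne0$ small enough that $\varphi_2'$ has a zero $c'\in I$. Then $c'\ne c_*$. For $t=0,\ldots,d_0$, the increasing function $(d-t)\varphi_1'+t\varphi_2'$ has a zero $c^{(t)}$ between $c_*$ and $c'$. These zeros are distinct, because a zero shared by two values of $t$ would be a common zero of $\varphi_1'$ and $\varphi_2'$.

Let the $t$th special unit have output weight $c^{(t)}$, have its first $t$ hidden weights equal to $u_2(c^{(t)})$, and have the rest equal to $u_1(c^{(t)})$. By Lemma~\ref{lem:branches}, it is a well of $\ell$. Put these units in place of the ones set aside. This defines $\theta'$, and every weight has moved by at most the permitted amount.

\paragraph{Stability.} Suppose that $\sum_{a,l}\mu_{a,l}\nabla_\theta f_{\theta'}(\xi_le_a)=0$, and write $\mu_a=(\mu_{a,l})_l$. The component of this equation along $w_{j,a}$ reads $c_jC'_{\mu_a}(w_{j,a})=0$. For each $a$, the special units have nonzero output weights and supply $d_0+1$ distinct values $w_{j,a}\in[0,1]$. By part 3 of Lemma~\ref{lem:interp}, $\mu_a=0$. So $\theta'$ is regular, and by Lemma~\ref{lem:wells} it is stable.

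\paragraph{A simple network with the same labels.} The output at $\xi e_a$ is $\alpha\sum_jc_j\sigma(\xi w_{j,a})$. Collect the ordinary units with output weight $\kappa z$ as the rows of a matrix, and sort each column separately. This changes no output on $X$, and each new row is again a well. The special units are untouched, so the new network is stable. The sorted matrix has at most $1+d(|\mathcal A_z|-1)\le d|\mathcal A_z|$ distinct rows. Doing this for every $z$ leaves at most $d(n-2)+d_0+1\le|X|$ classes.
\end{proof}

The condition $d\ge d_0$ is used only for regularity. With one output weight, $n$ ordinary letters and no special units, the same argument gives a non-repellent strict local minimizer with $n^d$ classes on $3nd$ points. So the conjecture, as stated for non-repellent points, already fails for $d=2$.

\section{Proofs of Theorems~\ref{thm:dynamics} and~\ref{thm:boolean}}\label{ap:dynamics}

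\subsection{The contribution of one input}
Let $\sigma=\tanh$. An input with squared length $\omega$ and multiplier $\lambda$, at which the unit has activation $h$, contributes
\[
g(c,h)=h^2+\omega c^2(1-h^2)^2-2\lambda ch
\]
to the potential. Write $s=\omega c^2$, $p=h^2$ and $q=1-p$. The equation $g_h=0$ reads
\begin{equation}\label{eq:gh}
\lambda c=h(1-2sq).
\end{equation}
Wherever it holds, eliminating $\lambda$ gives
\begin{equation}\label{eq:derivs}
\begin{aligned}
cg_c&=2\big(s(1-p^2)-p\big), & c^2g_{cc}&=2sq^2,\\
cg_{ch}&=-2h(1+2sq), & g_{hh}&=2(1-2sq+4sp).
\end{aligned}
\end{equation}
We use two kinds of branch with $\lambda=0$. If $s<1/2$, then $h=0$ is a branch, with value $\omega c^2$. If $s>1/2$, there are two branches with a common value:
\begin{equation}\label{eq:memory}
h(c)=\pm\sqrt{1-\frac1{2\omega c^2}},\qquad\varphi(c)=1-\frac1{4\omega c^2}.
\end{equation}

The next lemma supplies a well that holds $c$ in place. It uses one unit-length input with activation $h$ and three with activation $a$. For $v=(c,h,a)$, let
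\[
\rho_0(v)=h^2+c^2(1-h^2)^2+3\big(a^2+c^2(1-a^2)^2\big).
\]

\begin{lemma}\label{lem:control}
Let $v^*=(c^*,h^*,0)$, where $h^*=(4/5)^{1/4}$ and $c^*=1/(2h^*)$. Define $\lambda^*$ by Equation~\ref{eq:gh} at $(c^*,h^*)$, with $\omega=1$. Then $v^*$ is a well of $\ell_0(v)=\rho_0(v)-2\lambda^*ch$.
\end{lemma}
\begin{proof}
Here $p^2=4/5$, $sp=1/4$, $s=\sqrt5/8\approx0.28$, and $2sq=\sqrt5/4-1/2\in(0,0.06)$. The derivatives of $\ell_0$ in $h$ and $a$ vanish. By Equation~\ref{eq:derivs}, $c\,\partial_c\ell_0=2(s(4-p^2)-p)$, which is zero since $4-p^2=4p^2=p/s$.

At $a=0$, the mixed derivatives involving $a$ vanish, and $\partial_a^2\ell_0=6(1-2s)>0$. The block in $(c,h)$ has positive diagonal. One quarter of its determinant is
\[
(q^2+3)(2-2sq)-\tfrac{16}5(1+2sq)^2>3(1.94)-3.2(1.06)^2>0.\qedhere
\]
\end{proof}

\subsection{The choice of $K$, and the wells for $D_r$}
For the dataset $D_r$, describe a unit by $c$ and its activations $h=\tanh w_0$, $a=\tanh w_{r+1}$ and $b_i=\tanh 2w_i$ for $1\le i\le r$. With $v=(c,h,a)$,
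\[
\rho=Kr\,\rho_0(v)+\sum_{i=1}^r\rho_1(c,b_i),\qquad\rho_1(c,b)=b^2+4c^2(1-b^2)^2.
\]
Put $\delta=1/K$, and let $\bar\rho_1(c)=1-1/(16c^2)$ be the branch value from Equation~\ref{eq:memory}. The dynamics will reduce to two groups of units. We therefore consider pairs $(v_+,v_-)$ on the hypersurface $\mathcal S=\{c_+h_++c_-h_-=1\}$, and the function
\[
\bar E_\delta(v_+,v_-)=\frac12\sum_\pm\big(\rho_0(v_\pm)+\delta\bar\rho_1(c_\pm)\big).
\]
On $\mathcal S$ we have
\begin{equation}\label{eq:onS}
\bar E_0=\tfrac12\big(\ell_0(v_+)+\ell_0(v_-)\big)+\lambda^*.
\end{equation}
So $(v^*,v^*)$ is a nondegenerate local minimum of $\bar E_0$ on $\mathcal S$, with value $E^*=\rho_0(v^*)$.

Fix a closed ball $\mathcal B$ centered at $v^*$, small enough that three things hold. On $\mathcal B$, we have $1/4\le c^2\le1/3$ and $|h|,|a|<1$. The point $v^*$ is the unique minimizer of $\ell_0$ on $\mathcal B$. And $(v^*,v^*)$ is the only critical point of $\bar E_0|_{\mathcal S}$ in $\mathcal B^2$. Let $\Delta=\frac12\min_{\partial\mathcal B}(\ell_0-\ell_0(v^*))>0$. We fix $K$ so large that the following hold.
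\begin{itemize}
\item[(K1)] The function $\bar E_\delta|_{\mathcal S}$ has exactly one critical point in $\mathcal B^2$. It is of the form $(v_\delta,v_\delta)$ with $v_\delta=(c_\delta,h_\delta,0)$. For some $\lambda_\delta$, the point $v_\delta$ is a well of $\rho_0+\delta\bar\rho_1-2\lambda_\delta ch$.
\item[(K2)] Let $p_\delta=\sqrt{4(1+\delta)/5}$. The point $\tilde v=\big(1/(2\sqrt{p_\delta}),\sqrt{p_\delta},0\big)$ is interior to $\mathcal B$, and $\rho_0(\tilde v)+\delta/p_\delta<E^*+\Delta$.
\end{itemize}
For (K1), compactness forces all critical points in $\mathcal B^2$ to approach $(v^*,v^*)$ as $\delta\to0$. Near that point, the implicit function theorem gives exactly one. Being unique, it is fixed by swapping $v_+$ with $v_-$ and by negating $a_\pm$. Its Lagrange multiplier tends to $\lambda^*$, so the Hessian stays positive definite. Property (K2) holds because $\tilde v\to v^*$ as $\delta\to0$. None of this involves $r$, so $K$ is an absolute constant.

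\begin{lemma}\label{lem:Dr}
There are $z>0$, $\beta>0.44$, and multipliers for $D_r$, such that the unit with output weight $c_\delta$ and hidden weights $(z,\beta\tau,0)$ is a well for every $\tau\in\{\pm1\}^r$. Moreover, $c_\delta\tanh z=1/2$.
\end{lemma}
\begin{proof}
Give each copy of $e_0$ the multiplier $\lambda_\delta$, and every other input the multiplier $0$. Put $b_i$ on the branch of Equation~\ref{eq:memory} with sign $\tau_i$. Eliminating the $b_i$, as in Lemma~\ref{lem:branches}, leaves the function $Kr(\rho_0+\delta\bar\rho_1-2\lambda_\delta ch)$, which has a well at $v_\delta$. Let $\tanh z=h_\delta$, so that $c_\delta\tanh z=1/2$ by the definition of $\mathcal S$. Since $c_\delta^2\ge1/4$, we have $b_i^2\ge1/2$. Hence $\beta\ge\frac12\operatorname{artanh}(2^{-1/2})>0.44$.
\end{proof}

Every network that fits $D_r$ is regular. Indeed, some $c_j$ is nonzero, and the gradients in $w_j$ at the distinct inputs are nonzero multiples of distinct basis vectors.

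\subsection{Proof of Theorem~\ref{thm:dynamics}}
By Fact~\ref{fact:lwa}, it suffices to follow two deterministic flows. The \emph{fitting flow} is gradient flow on the loss. The \emph{slow flow} is gradient flow of $\reg$ on $\Gamma$, started where the fitting flow ends.

\paragraph{Reduction to types.} Negating a unit commutes with training, so we may assume all output weights start at $1$. The units then start at $(1,\eps\tau)$, with independent uniform \emph{types} $\tau=(\tau_0,\ldots,\tau_{r+1})\in\{\pm1\}^{r+2}$. Units of the same type stay equal under both flows. Let $\pi_\tau$ be the fraction of units of type $\tau$, so that $f(x)=\sum_\tau\pi_\tau c_\tau\tanh(w_\tau\cdot x)$. After constant changes of time, the two flows are
\[
\dot\theta_\tau=\sum_i\big(y_i-f(x_i)\big)\nabla_{\theta_\tau}\big(c_\tau\tanh(w_\tau\cdot x_i)\big)
\qquad\text{and}\qquad
\dot\theta_\tau=-\nabla\ell_\lambda(\theta_\tau).
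\]
In the second equation, $\lambda$ is the unique vector of multipliers, equal on copies of the same input, that keeps the outputs constant. These systems have a dimension that does not depend on $m$, and they depend smoothly on $\pi$.

As $m\to\infty$, the vector $\pi$ tends to the uniform distribution in probability. We first treat uniform $\pi$, and then show that the conclusions hold for all nearby $\pi$.

\paragraph{Symmetry.} Let $\pi$ be uniform. For $1\le i\le r+1$, consider negating the $i$th hidden weight of every unit while exchanging the types that differ only in $\tau_i$. This map fixes the initialization. It preserves the metric and the regularizer. It negates the output on the $i$th axis, where the label is $0$, and preserves the other outputs, so it preserves the loss too. Permutations of the coordinates $1,\ldots,r$ are symmetries as well.

Hence at all times the unit of type $\tau$ has the form
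\[
(c,h,a,b_1,\ldots,b_r)=(c_\pm,\ h_\pm,\ \tau_{r+1}a_\pm,\ \tau_1b_\pm,\ldots,\tau_rb_\pm),
\]
where $\pm$ is the sign of $\tau_0$. At each input with label $0$, the output and the multiplier are negated by a symmetry, so both vanish. The slow flow keeps $(v_+,v_-)$ on $\mathcal S$ and decreases
\[
E=\frac12\sum_\pm\big(\rho_0(v_\pm)+\delta\rho_1(c_\pm,b_\pm)\big),
\]
which is a constant multiple of $\reg$. Along the slow flow,
\begin{equation}\label{eq:bdot}
\dot b_\pm=8\,b_\pm(1-b_\pm^2)^2\big(8c_\pm^2(1-b_\pm^2)-1\big).
\end{equation}

\paragraph{The fitting flow.} First let $\eps=0$, so that all units are equal. With residual $e=1/2-ch$, and after rescaling time, $\dot c=eh$ and $\dot w_0=ec(1-h^2)$. Therefore
\[
\dot e=-e\big(h^2+c^2(1-h^2)^2\big).
\]
The residual stays positive, so $h\ge0$ and $c\ge1$, and the factor in parentheses is at least $3/4$. Thus $e$ decays exponentially, and the flow converges to a point of $\Gamma$ with one class of units.

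Near a regular point, the residual of the fitting flow decays exponentially, and the remaining path length is at most a constant times the residual. This is uniform over nearby $\pi$. So the endpoint exists and is jointly continuous for $(\eps,\pi)$ near $(0,\text{uniform})$. This proves the first claim of the theorem. For uniform $\pi$, the fitting flow does not move $b_\pm$, so the slow flow starts with $b_\pm=\tanh2\eps$.

\paragraph{The slow flow traps the output weights.} Again start with $\eps=0$. All units stay equal, with $a=b=0$ and $ch=1/2$. On this curve, in terms of $p=h^2$,
\[
E=\frac54p+\frac{1+\delta}p-\frac12.
\]
This function is strictly convex with minimum at $p_\delta$, so the flow converges to $\tilde v$. By (K2), there is a finite time $t_1$ at which both $v_\pm$ are interior to $\mathcal B$ and $E<E^*+\Delta$. By continuity, the same holds at time $t_1$ for all sufficiently small $\eps>0$. Fix such an $\eps$.

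Suppose one of $v_\pm$ later reached $\partial\mathcal B$. At the first such time, Equation~\ref{eq:onS} and $\rho_1\ge0$ would give $E\ge E^*+\Delta$. This is impossible, since $E$ decreases. So both $v_\pm$ stay in $\mathcal B$ after time $t_1$.

\paragraph{The slow flow amplifies the signs.} By Equation~\ref{eq:bdot}, $b_\pm$ stays positive. After time $t_1$ we have $2\le8c_\pm^2\le8/3$. So $b_\pm$ increases whenever $b_\pm^2<1/2$, and decreases whenever $b_\pm^2>5/8$. It therefore remains in a compact subinterval of $(0,1)$, and the trajectory remains in a compact subset of $\Gamma$.

Every limit point of the trajectory is then a critical point of $E$ subject to $(v_+,v_-)\in\mathcal S$. As $b_\pm>0$, it has $b_\pm$ on the positive branch of Equation~\ref{eq:memory}. So $(v_+,v_-)$ is a critical point of $\bar E_\delta|_{\mathcal S}$ in $\mathcal B^2$, and by (K1) it equals $(v_\delta,v_\delta)$. We conclude that the unit of type $\tau$ converges to the well of Lemma~\ref{lem:Dr} indexed by $(\tau_1,\ldots,\tau_r)$.

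\paragraph{Nearly uniform frequencies.} As in Lemma~\ref{lem:wells}, this limit is a nondegenerate minimum of $\sum_\tau\pi_\tau\rho(\theta_\tau)$ on the zero error manifold of the system of types, with no symmetry imposed. The manifold, the metric and the function all depend smoothly on $\pi$. So for $\pi$ near uniform there is a nearby nondegenerate minimum, and it attracts a neighborhood of fixed size. By continuity of the fitting endpoint, and of the slow flow over finite times, the trajectory enters this neighborhood when $\pi$ is close enough to uniform.

The multipliers at the new minimum are close to those of Lemma~\ref{lem:Dr}. So its potential has exactly one critical point near each of the $2^r$ wells, and that point is a well. Every unit sits at the one indexed by its initial signs $(\tau_1,\ldots,\tau_r)$, and all types are present. The limiting network thus has exactly $2^r$ classes, and it is stable by Lemma~\ref{lem:wells}. Its weights $w_{j,i}$, for $1\le i\le r$, are close to $\beta\tau_i$ with $\beta>0.44$. \qed

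\subsection{Proof of Theorem~\ref{thm:boolean}}
For each $u\in\{\pm1\}^{r-2}$, include the two wells of Lemma~\ref{lem:Dr} indexed by $\tau=\pm(u,g(u),-1)$. The output at $e_0$ is $1/2$, the output at $e_{r+1}$ is $0$, and at each $2e_i$ the two members of a pair cancel. So this network fits $D_r$, and by Lemma~\ref{lem:wells} it is stable.

Let $x(v)=r\cdot\big(1/z,\ v/\beta,\ 1/\beta,\ (r-1)/\beta,\ 0\big)$. At this input, the unit indexed by $\tau$ has preactivation $r$ times
\[
1+(\tau_1,\ldots,\tau_{r-2})\cdot v+\tau_{r-1}+(r-1)\tau_r.
\]
For the $m/2$ units with $\tau_r=1$, this quantity is at least $1$. For $\tau=(u,g(u),-1)$ it equals $u\cdot v-(r-2)+g(u)$, which is $g(v)$ if $u=v$ and at most $-1$ otherwise. So the signs of the activations sum to $1+g(v)$. Each activation is within $2e^{-2r}$ of its sign, and hence
\[
\Big|\frac m{c_\delta}f_\theta(x(v))-1-g(v)\Big|\le2^re^{-2r}<1.
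\]
The threshold $t=c_\delta/m$ has the required property. \qed

\section{Counting classes (Proofs of Theorems~\ref{thm:count} and~\ref{thm:positive})}\label{ap:independent}
Suppose the inputs are linearly independent. Then the activations $h_i=\sigma(w\cdot x_i)$ are smooth coordinates for $w$. They range over $(-1,1)^k$ for tanh, and over $(0,1)^k$ for the logistic function. The potential is a sum of terms $g_i(c,h_i)$, one per input, so Lemma~\ref{lem:branches} applies. A network with zero training error and some $c_j\ne0$ is regular, since its gradients in $w_j$ are nonzero multiples of the inputs.

\begin{proof}[Proof of Theorem~\ref{thm:count}]
\emph{Part 1.} Give $N$ of the unit-length inputs the multiplier $\lambda^*$ and the branch through $(c^*,h^*)$, whose value we call $\varphi$. Give the other $3N$ the multiplier $0$ and the branch $h=0$. Give each long input the multiplier $0$ and either branch of Equation~\ref{eq:memory}. These branches exist near $c^*$, because $1/8<(c^*)^2<1/2$. For each of the $2^r$ choices, the values sum to
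\[
r+N\Big(\varphi(c)+3c^2-\frac{\delta'}{4c^2}\Big),\qquad\delta'=\frac1N\sum_{i\text{ long}}\frac1{\omega_i}\le\delta_0.
\]
By Lemma~\ref{lem:control}, $\varphi(c)+3c^2$ has a nondegenerate minimum at $c^*$. If $\delta_0$ is a small enough constant, this minimum persists. We obtain $2^r$ wells, all with $c>0$. Take one unit at each, and label the inputs by the resulting network. It is stable by Lemma~\ref{lem:wells}. The two special cases come from $N=1$ with very long inputs, and from $N=\lceil r/(4\delta_0)\rceil$ with inputs of length $2$.

\emph{Part 2.} Give every input the multiplier $\lambda=0.27$, so that each contributes
\[
g(c,h)=h^2+c^2h^2(1-h)^2-2\lambda ch.
\]
At $(c,h)=(10/3,1/10)$ we have $g_c=g_h=0$, and
\[
\tfrac12g_{cc}=0.0081,\qquad\tfrac12g_{ch}=0.21,\qquad\tfrac12g_{hh}=55/9.
\]
Since $0.0081\cdot55/9=0.0495>0.21^2$, this point is a well of $g$. So the branch through it has a value $\varphi_0$ with a nondegenerate minimum at $c=10/3$. At this $c$,
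\[
g_h=\tfrac29\big(h-\tfrac1{10}\big)\big(200h^2-280h+81\big).
\]
The largest root, $(14+\sqrt{34})/20\approx0.992$, is simple and lies in $(0,1)$. It gives a second branch, with some value $\varphi_1$.

There is a constant $t_0\in(0,1/2)$ such that $(1-t)\varphi_0+t\varphi_1$ has a nondegenerate minimum near $10/3$ for all $0\le t\le t_0$. So every set of $\lfloor t_0k\rfloor$ inputs defines a well, which uses the second branch on exactly those inputs. Take one unit for each such set. By symmetry, the network has the same output on all inputs. With this output as the label, it is stable and has $\binom k{\lfloor t_0k\rfloor}=2^{\Omega(k)}$ classes.

\emph{Part 3.} By Lemma~\ref{lem:wells}, the number of classes is at most $k$ plus the number of wells of one potential. For independent inputs, the potential is a polynomial of degree $6$ in $(c,h_1,\ldots,h_k)$. Its wells are nondegenerate solutions of $k+1$ equations of degree at most $5$. By B\'ezout's theorem, there are at most $5^{k+1}$ of them.

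For arbitrary inputs we use Khovanskii's theorem~\cite{khovanskii}. Consider $n$ equations in $n$ real unknowns, each a polynomial of degree at most $D$ in the unknowns and in $k$ exponentials of linear forms. The theorem bounds the number of nondegenerate solutions by $2^{k(k-1)/2}D^n(nD+1)^k$.

Let $E_i=e^{2w\cdot x_i}$ for tanh, and $E_i=e^{w\cdot x_i}$ for the logistic function. Then $h_i$ is an affine function of $E_i$ divided by $1+E_i$. Each component of $\nabla_{c,w}\ell_\lambda$ is a sum over $i$ of polynomials of degree at most $5$ in $h_i$ and at most $2$ in $c$. Multiplying by $\prod_i(1+E_i)^5>0$ preserves the nondegenerate zeros. It gives a system of the above form with $D=5k+2$ and $n=d+1\le k+1$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Some label is nonzero, so the network is regular. By Lemma~\ref{lem:wells}, after discarding at most $k$ units, every unit is a critical point of one potential $\ell_\lambda$ with positive semidefinite Hessian. Since the inputs have a common squared length $\omega$, each unit has a single value of $s=\omega c^2$. We claim that the remaining units all have $s\le1/2$.

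Suppose instead that $s>1/2$. Semidefiniteness gives $g_{hh}\ge0$ for each summand. If $g_{hh}=0$, it also gives $g_{ch}=0$. By Equation~\ref{eq:derivs}, this forces $h=0$ and so $g_{hh}=2(1-2s)<0$, a contradiction. Hence every summand is on a branch. By Equations~\ref{eq:branch} and~\ref{eq:derivs}, its value satisfies
\[
c^2\varphi''=2sq^2-\frac{2p(1+2sq)^2}{1-2sq+4sp}
=-2\,\frac{p+spq(4-q)+sq^3(2s-1)}{1-2sq+4sp}<0,
\]
where the second equality uses $p+q=1$. This contradicts Lemma~\ref{lem:branches}, and proves the claim.

For $0\le s\le1/2$, the map $h\mapsto h(1-2s+2sh^2)$ is an odd increasing bijection of $[-1,1]$. Let $H(s,\cdot)$ be its inverse. A continuous bijection of a compact set has a continuous inverse, so $H$ is uniformly continuous on $[0,1/2]\times[-1,1]$. Negate units as needed so that $c_j\ge0$. By Equation~\ref{eq:gh}, each remaining unit satisfies $|\lambda_ic_j|<1$ and
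\[
\sigma(w_j\cdot x_i)=H(\omega c_j^2,\lambda_ic_j).
\]
This activation is zero if $c_j=0$, and otherwise has the sign of $\lambda_i$. That proves the claim about sign patterns.

Finally, let $\bar c$ be the largest remaining output weight, and write $c_j=t_j\bar c$ with $t_j\in[0,1]$. The activation is $H(t_j^2\,\omega\bar c^2,\ t_j\,\lambda_i\bar c)$, where $\omega\bar c^2\le1/2$ and $|\lambda_i\bar c|<1$. As a function of $t_j$, it has a modulus of continuity that depends only on $H$. Dividing $[0,1]$ into $M(\eps)$ short intervals gives the required vectors.
\end{proof}

\end{document}
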